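# A STRONG WOLFE LINE SEARCH WITH NEARLY CONSTANT COST ON ANALYTIC FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We count the evaluations needed, in exact arithmetic, to satisfy the strong Wolfe conditions with parameters $\mu<\eta$. We describe one search algorithm that has the following properties on every real analytic function with a bounded level set, given a maximal step that exceeds the diameter of that set. If the function is convex, the cost of a search is bounded independently of the point and the direction. In general, $k$ iterations of any descent method that satisfies a weak angle condition cost $O(k+\log\log(1/\tau))$ evaluations, where $\tau$ is a lower bound on the gradient norms. The constants depend on the function, but no nondegeneracy is assumed. No deterministic search can remove the doubly logarithmic term. For convex functions with a bounded level set in a Denjoy–Carleman class, a deterministic search with bounded cost exists exactly when the class is quasianalytic.

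## 1 Introduction

A line search receives a continuously differentiable function $\phi$ on $[0,\alpha_{max}]$ with $\phi'(0)<0$, together with parameters $0<\mu<\eta<1$. It seeks a step $\alpha>0$ that satisfies the strong Wolfe conditions

$$\phi(\alpha)\le\phi(0)+\mu\phi'(0)\alpha \tag{1.1}$$

and

$$|\phi'(\alpha)|\le\eta|\phi'(0)|. \tag{1.2}$$

In a method for minimizing $f:\mathbb R^n\to\mathbb R$, the search is applied at each iteration to

$$\phi(\alpha)=f(x+\alpha p), \tag{1.3}$$

where $x$ is the iterate and $p$ is a descent direction. The *cost* of a search is the number $N$ of trial values at which $\phi$ and $\phi'$ are evaluated.

The standard algorithm for this problem is that of Moré and Thuente [12]. They proved termination, and no search in their tables takes more than 13 evaluations, even when the acceptable steps fill an interval of length about $10^{-9}$. Their theory gives no count. We ask whether such behavior can be guaranteed: *is there a search whose cost stays bounded during the minimization of a given function?*

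The difficulty is uniformity. As the minimization proceeds, $\phi'(0)$ tends to zero, the scale of the acceptable steps changes, and the minimizers of $\phi$ may become degenerate. Bisection safeguards give a bound that grows like $\log(1/|\phi'(0)|)$, and this growth occurs on very simple functions. If $f(x)=x^4/4$ and $p=-f'(x)$, then (1.2) requires $\alpha\ge(1-\eta^{1/3})/x^2$. The implementation in [12] enlarges a trial value by a factor of at most five, so from the initial trial $\alpha=1$ its cost is at least of order $\log(1/|f'(x)|)$.

We show that the logarithm can be removed for analytic functions. Let $f$ be real analytic near a compact set that contains the search segments. Our algorithm returns a step $\alpha$ that satisfies (1.1) and either satisfies (1.2) or equals $\alpha_{max}$. Its cost is

$$N\le C\log(2+\log^+\rho),\qquad \rho=\frac{\phi(0)-\phi(\alpha)}{(\eta-\mu)\,\alpha_{max}|\phi'(0)|}, \tag{1.4}$$

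where $\log^+t=\max\{0,\log t\}$ and $C$ depends only on $f$ and the compact set. For fixed $\mu$ and $\eta$, a search can thus be expensive only if it gains much more than the tangent line predicts for the longest allowed step. This never happens for a convex function.

For a nonconvex function the expensive searches can be amortized. If the level set is bounded and the directions satisfy a weak angle condition, then $k$ iterations with gradient norms at least $\tau$ cost

$$O\big(k+\log\log(1/\tau)\big) \tag{1.5}$$

evaluations. The bound given by bisection is $O(k\log(1/\tau))$.

Earlier counts are logarithmic or concern more restricted problems. Al-Baali and Fletcher [2] established termination results similar to those of [12]. Fridovich-Keil and Recht [6] bounded the cost of a strong Wolfe search based on bisection. Jin, Jiang, and Mokhtari [10] bounded the average cost of a weak Wolfe search within the BFGS method for strongly convex functions. They bisect on a logarithmic scale, as do Neumaier and Kimiaei [13] for a Goldstein condition, and our use of repeated square roots is related to this idea. Chewi, Bubeck, and Salim [4] and Zhou and Suzuki [17] showed that a logarithmic count is optimal for finding stationary points in one dimension over classes with a fixed finite order of smoothness.

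Interpolation has long been known to give doubly logarithmic counts in other settings. Tamir [16] and Hager [8] proved local superlinear convergence to a nondegenerate minimizer. Novak, Ritter, and Woźniakowski [14] obtained a doubly logarithmic average cost for zero finding, and Renegar [15] obtained such a dependence on the accuracy for the zeros of a polynomial with known coefficients. These results give no bound that is uniform over the lines (1.3) of an unknown degenerate function, and no bound independent of the required accuracy.

The algorithm is defined in Section 2. It keeps the interval update of [12] and changes the trial values. Section 3 analyzes these trial values under two assumptions on $\phi$. Section 4 shows that the assumptions hold uniformly for an analytic function and proves (1.4). Section 5 proves (1.5). Section 6 shows that no deterministic search can remove the doubly logarithmic term, and determines how much smoothness is needed for bounded cost in the convex case.

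Our results concern evaluations in exact arithmetic. We do not count the work of minimizing an interpolating polynomial, and we report no numerical experiments. The constants come from compactness arguments and are not explicit.

## 2 The Search Algorithm

We use the auxiliary function of [12], with a slope midway between the two parameters. Set

$$\nu=\tfrac12(\mu+\eta),\qquad \epsilon=\tfrac12(\eta-\mu)|\phi'(0)|,\qquad \psi(\alpha)=\phi(\alpha)-\phi(0)-\nu\phi'(0)\alpha .$$

Then (1.1) is equivalent to $\psi(\alpha)\le\epsilon\alpha$, and (1.2) follows from $|\psi'(\alpha)|\le\epsilon$. Note also that $|\psi'(0)|>\epsilon$.

The algorithm maintains an interval $I$ whose endpoints $\alpha_l$ and $\alpha_u$, in either order, satisfy

$$\psi(\alpha_l)\le\psi(\alpha_u),\qquad \psi(\alpha_l)\le0,\qquad \psi'(\alpha_l)(\alpha_u-\alpha_l)<0. \tag{2.1}$$

These conditions force every global minimizer of $\psi$ on $I$ into the interior of $I$.

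**Convergence Test.** A trial value $\alpha_t$ is accepted if it satisfies (1.2) and

$$\psi(\alpha_t)\le\psi(\alpha_l)+\epsilon\alpha_t. \tag{2.2}$$

Since $\psi(\alpha_l)\le 0$, an accepted step satisfies (1.1). It also retains the progress already made, because (2.2) implies

$$\phi(0)-\phi(\alpha_t)\ge-\psi(\alpha_l). \tag{2.3}$$

**Updating Algorithm** [12]. If $\alpha_t$ is rejected, the endpoints change as follows.

Case U1: If $\psi(\alpha_t)>\psi(\alpha_l)$, replace $(\alpha_l,\alpha_u)$ by $(\alpha_l,\alpha_t)$.

Case U2: If $\psi(\alpha_t)\le\psi(\alpha_l)$ and $\psi'(\alpha_t)(\alpha_l-\alpha_t)>0$, replace it by $(\alpha_t,\alpha_u)$.

Case U3: If $\psi(\alpha_t)\le\psi(\alpha_l)$ and $\psi'(\alpha_t)(\alpha_l-\alpha_t)<0$, replace it by $(\alpha_t,\alpha_l)$.

A trial value that falls in none of these cases passes the test. The update preserves (2.1) and never increases $\psi(\alpha_l)$.

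We call $0$ and the trial values used so far the *nodes*. Let $G$ be the largest value of $|\psi'|$ at a node.

**Search Algorithm.** Set $\alpha_l=0$ and try $\alpha_{max}$. If it is accepted, or if case U2 holds, return $\alpha_{max}$. Otherwise the update gives $I=[0,\alpha_{max}]$.

For $k=1,2,\ldots$, use the following three trial values in turn. After each one, stop if it is accepted, and otherwise update $I$.

1. *Bisection.* Take the midpoint of $I$.

2. *Probe.* Take the point of $I$ whose distance from $\alpha_l$ is
$$\min\Big\{\alpha_{max}(\epsilon/G)^{2^{-k}},\ \tfrac12|I|\Big\}.$$

3. *Interpolation.* Take a global minimizer on $I$ of the Hermite polynomial $P$ that matches $\psi$ and $\psi'$ at all the nodes.

We refer to these three trials as *cycle* $k$. The cycle is *completed* if all three are rejected.

The polynomial $P$ has the same endpoint data as $\psi$. Hence the interpolation trial $y_k$ is interior to $I$, and

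$$P'(y_k)=0,\qquad P(y_k)\le\psi(\alpha_l). \tag{2.4}$$

Thus every trial in a cycle is interior to the current interval. The interior of that interval contains no earlier node, so the nodes are distinct.

The algorithm keeps the usual guarantees on functions that are not analytic.

**Theorem 2.1** *If $\phi$ is continuously differentiable, the search terminates at a step that satisfies (1.1) and either satisfies (1.2) or equals $\alpha_{max}$. If $\phi'$ has Lipschitz constant $L$, then*

$$N\le4+3\max\{0,\log_2(L\alpha_{max}/\epsilon)\}.$$

**Proof.** A returned step has the stated properties by construction. Suppose that cycle $k$ is completed. Then $|I|\le2^{-k}\alpha_{max}$, and $I$ contains a zero of $\psi'$.

We also have $|\psi'(\alpha_l)|>\epsilon$. This is clear if $\alpha_l=0$. Otherwise $\alpha_l$ is a former trial value that satisfied (2.2) and was rejected, so it violates (1.2). The uniform continuity of $\psi'$ now bounds $k$. In the Lipschitz case we obtain $2^{-k}L\alpha_{max}>\epsilon$, which gives the count. ■

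A preferred step, such as the unit step of a quasi-Newton method, can be tested against (1.1) and (1.2) before the search begins. This adds one evaluation to our bounds.

## 3 Analysis of the Trial Values

The algorithm is invariant under positive scalings of $\alpha$ and $\phi$. In this section we therefore assume that

$$\alpha_{max}=1,\qquad \max_{[0,1]}|\psi'|=1. \tag{3.1}$$

In particular, $\epsilon<1$. We use two assumptions, stated in terms of an integer $m\ge1$ and a number $B\ge2$.

**(A)** $|\psi^{(j)}|\le j!\,B^j$ on $[0,1]$ for every $j\ge1$.

**(F)** On any $m+1$ points of $[0,1]$ that are pairwise at least $h$ apart, the maximum of $|\psi|$ and the maximum of $|\psi'|$ are both at least $h^m/B$.

Assumption (A) quantifies analyticity, while (F) limits the flatness of $\psi$. Multiple and clustered critical points are allowed. In this section, constants depend only on $m$ and $B$.

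Let $\ell_k$ be the length of $I$ after cycle $k$, with $\ell_0=1$, and define

$$\lambda=\log(1/\epsilon),\qquad t_k=\epsilon^{2^{-k}},\qquad \Gamma(t)=1+\log^+(1/t).$$

The lengths $\ell_k$ decrease, while the numbers $t_k$ increase to one. The analysis turns on the cycle at which $\ell_k$ falls to $t_{k+2}$ or below. We first show that if this happens late, then the search has found a large decrease.

**Theorem 3.1** *Assume (F). There are constants $j_0$ and $C$ with the following property. If cycle $j\ge j_0$ is completed with $\ell_j>t_{j+2}$, then the number $d=-\psi(\alpha_l)$ at the end of this cycle is positive, and*

$$2^j\le C\lambda/\Gamma(d).$$

**Proof.** By monotonicity, $\ell_k>t_{k+2}$ for every $k\le j$. Moreover, $t_{j+2}<\ell_j\le\frac12$ gives $\lambda>2^j$. Hence we can choose $j_0\ge2m+2$ so that $j\ge j_0$ implies $B\epsilon^{1/4}\le1$.

We begin by estimating $G$. The midpoint in cycle $k$ is at distance at least $\ell_{k-1}/2\ge\ell_k$ from all earlier nodes. The first $m+1$ midpoints are therefore pairwise at least $t_{m+3}$ apart. After cycle $m+1$, assumption (F) gives

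$$1\ge G\ge t_{m+3}^m/B\ge\epsilon^{1/2}/B\ge\epsilon^{3/4}.$$

Consequently,

$$t_k\le(\epsilon/G)^{2^{-k}}\le t_{k+2},\qquad m+1<k\le j.$$

Consider the probe in one of these cycles, and let $h_k\le t_{k+2}$ be its distance from $\alpha_l$. If $h_k=|I|/2$, or if case U1 or U3 occurs, then the updated interval has length $h_k$. This contradicts $\ell_k>t_{k+2}$. Thus $t_k\le h_k<|I|/2$ and case U2 occurs. The probe is at distance at least $t_k$ from all earlier nodes, and it becomes the endpoint $\alpha_l$.

It follows that the probes in cycles $j-m,\ldots,j$ are pairwise at least $t_{j-m}$ apart, and that $-d\le\psi\le0$ at each of them. Assumption (F) gives $d\ge t_{j-m}^m/B$. Hence

$$\Gamma(d)\le1+\log B+m2^{m-j}\lambda\le C2^{-j}\lambda,$$

where the last inequality uses $\lambda>2^j$. ■

We next show that interpolation finishes quickly once the interval is short. The errors need not decrease monotonically, because the trials can move between different zeros of $\psi'$. Instead we count the trials whose errors fall in a given range.

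**Theorem 3.2** *Assume (A) and (F). If cycle $j\ge1$ is completed with $\ell_j\le t_{j+2}$, then the search terminates within $Cj$ cycles.*

**Proof.** Let $X_k$ be the set of nodes used to compute $y_k$. It has $n_k=3k+1$ elements. Put

$$\omega(\alpha)=\prod_{z\in X_k}(\alpha-z)^2,\qquad \pi_k=\prod_{z\in X_k}|y_k-z|.$$

In terms of divided differences, the Hermite remainder is

$$\psi(\alpha)-P(\alpha)=\omega(\alpha)\,\psi[X_k,X_k,\alpha].$$

By (A), a divided difference of order $i\ge 1$ is at most $B^i$ in absolute value. The remainder formula and its derivative give, at $y_k$,

$$|\psi-P|\le B^{2n_k}|\omega|,\qquad |\psi'-P'|\le B^{2n_k}|\omega'|+B^{2n_k+1}|\omega|. \tag{3.2}$$

Every factor of $\pi_k$ is at most one. Each cycle $i\le k$ contributes at least two nodes to $X_k$, and these lie within $2^{1-i}$ of $y_k$. Hence the product of all the factors but any one is at most $2^{-k(k-1)/2}$. Both errors in (3.2) are therefore at most

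$$(2n_k+1)B^{2n_k+1}2^{-k(k-1)/2}\,\pi_k\le C_1\pi_k,$$

where $C_1\ge1$ does not depend on $k$. With $E_k=C_1\pi_k$, relations (2.4) yield

$$|\psi'(y_k)|\le E_k,\qquad \psi(y_k)\le\psi(\alpha_l)+E_k. \tag{3.3}$$

We claim that $y_k$ is accepted if

$$E_k\le\epsilon^2/(4B^2). \tag{3.4}$$

In this case $|\psi'(y_k)|\le\epsilon/2$, so (1.2) holds. Since $|\psi'(0)|>\epsilon$ and $|\psi''|\le2B^2$, we also have $y_k\ge\epsilon/(4B^2)$. Thus $E_k\le\epsilon y_k$, and (3.3) gives (2.2).

Now set $\lambda_0=\log(4^{3m}B^3C_1)$. Our second claim is that, for each $s\ge\lambda_0$, at most $3m^2$ indices $k$ satisfy

$$e^{-2s}<E_k\le e^{-s}. \tag{3.5}$$

Let $h=2(Be^{-s})^{1/m}$. Among the corresponding points $y_k$, choose a maximal subset whose points are pairwise at least $h$ apart. By (3.3) and (F), this subset has at most $m$ elements. By maximality, each of the points $y_k$ lies within $h$ of one of them.

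If more than $3m^2$ indices satisfy (3.5), then $3m+1$ of the points are pairwise within $2h$. The last of these has the other $3m$ among its nodes, and so its error bound satisfies

$$E_k\le C_1(2h)^{3m}=e^{\lambda_0-3s}\le e^{-2s}.$$

This contradicts (3.5) and proves the claim.

Finally, set $s_0=\lambda_0+2^{-j-2}\lambda$. Both endpoints of $I$ are nodes, so for $k>j$,

$$E_k\le C_1\ell_{k-1}^2\le C_12^{1-k}t_{j+2}.$$

Hence there is a constant $k_0$ such that $E_k\le e^{-s_0}$ for $k>j+k_0$. On the other hand, if $y_k$ is rejected, then (3.4) fails, and

$$E_k>e^{-2\lambda-\lambda_0}\ge\exp(-2^{j+3}s_0).$$

Every completed cycle $k>j+k_0$ thus satisfies (3.5) for one of the values $s=2^is_0$ with $0\le i\le j+2$. At most $j+k_0+3m^2(j+3)$ cycles are completed. ■

Together, these results bound the cost in terms of the decrease that is achieved.

**Theorem 3.3** *Assume (3.1), (A), and (F). If the search returns $\alpha$, and $D=\phi(0)-\phi(\alpha)$, then*

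$$N\le C\log\Big(2+\frac{\Gamma(\epsilon)}{\Gamma(D)}\Big). \tag{3.6}$$

**Proof.** We may assume that $N>1$. Let $j$ be the last cycle completed with $\ell_j>t_{j+2}$, and let $j=0$ if there is none. Either the search ends in cycle $j+1$, or Theorem 3.2 applies to that cycle. In both cases $N\le C(j+1)$.

This proves (3.6) if $j<j_0$. Otherwise let $d$ be as in Theorem 3.1. Since $\psi(\alpha_l)$ never increases, (2.3) gives $D\ge d$. Therefore $2^j\le C\lambda/\Gamma(d)\le C\,\Gamma(\epsilon)/\Gamma(D)$, and (3.6) follows. ■

The right side of (3.6) is bounded whenever $\epsilon$ is at least a fixed power of $D$. This is the source of the bounded costs in the next two sections.

## 4 Search on an Analytic Function

Let $f$ be real analytic on an open subset of $\mathbb R^n$, and let $S$ be a compact subset of its domain. A *search in $S$* is a search on (1.3) for which $x+\alpha p\in S$ when $0\le\alpha\le\alpha_{max}$.

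We need (A) and (F) with the same constants for all searches in $S$. Compactness alone does not give this, because $f$ may be constant on some lines, and near such lines the normalization (3.1) divides by a small number. We use the ideal generated by the Taylor coefficients. This is a known technique for analytic families; see Françoise and Yomdin [5].

Two facts from Gunning and Rossi [7, Chapter II] are required. First, the ring of germs of holomorphic functions at a point $z_0$ is Noetherian. Second, if $a_0,\ldots,a_r$ are holomorphic on a neighborhood $\Omega$ of $z_0$, then there are a smaller neighborhood $\Omega'$ and a constant $C$ with the following property. Every bounded holomorphic function $a$ on $\Omega$ whose germ lies in the ideal generated by $a_0,\ldots,a_r$ can be written on $\Omega'$ as $\sum h_ia_i$, with $|h_i|\le C\sup_\Omega|a|$.

**Theorem 4.1** *There are $m$ and $B$, depending only on $f$ and $S$, such that every search in $S$ satisfies (A) and (F) after the normalization (3.1).*

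**Proof.** Put $v=\alpha_{max}p$, so that the search interval becomes $[0,1]$ and

$$\psi'(t)=\big(\nabla f(x+tv)-\nu\nabla f(x)\big)^Tv.$$

Let $Z$ be the set of all $z=(t,x,v,\nu)$ such that $t,\nu\in[0,1]$ and the segment from $x$ to $x+v$ lies in $S$. This set is compact, and the functions $a_j(z)=\psi^{(j+1)}(t)/j!$ are analytic near it.

Fix $z_0\in Z$. By Cauchy's estimates, there is a complex neighborhood of $z_0$ on which all the $a_j$ are holomorphic and $|a_j|\le B_0^{j+1}$ for some $B_0$. Finitely many of their germs generate the ideal of all of them. The second fact above now gives $r$ and $B_1$ such that, near $z_0$,

$$|a_j|\le B_1^{j+1}\sigma\quad(j\ge0),\qquad \sigma=\Big(\sum_{i=0}^r|a_i|^2\Big)^{1/2}. \tag{4.1}$$

By taking a finite cover, we obtain (4.1) on all of $Z$ with a single $r$ and $B_1$.

Fix a search and regard $\sigma$ as a function of $t$. Since $\psi'(0)\ne0$, we can scale $\psi$ so that $\sigma(0)=1$. The relations $\partial_ta_i=(i+1)a_{i+1}$ and (4.1) show that the derivative of the vector $(a_0,\ldots,a_r)$ has norm at most $C\sigma$. Gronwall's inequality then places $\sigma(t)$ between two positive constants on $[0,1]$. This gives (A), and also

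$$\max_{1\le j\le r+1}|\psi^{(j)}(t)|\ge c>0,\qquad 0\le t\le1, \tag{4.2}$$

with constants that do not depend on the search.

The derivatives of order at most $r+2$ are uniformly bounded. We can therefore divide $[0,1]$ into a fixed number $J$ of subintervals, on each of which some derivative of order $j\in\{1,\ldots,r+1\}$ is at least $c/2$ in absolute value.

Let $m=J(r+1)$. Among $m+1$ points that are pairwise at least $h$ apart, $r+2$ lie in one subinterval. Let $j$ be the order associated with that subinterval. The divided difference of $\psi$ on $j+1$ of these points gives

$$\frac{c}{2\,j!}\le(j+1)h^{-j}\max|\psi|,$$

where the maximum is over the points. The same argument applies to $\psi'$ with a divided difference of order $j-1$. Since $h\le1$ and $j\le m$, this proves (F).

Applying (F) to equally spaced points bounds $\max_{[0,1]}|\psi'|$ below, and (A) bounds it above. Passing from the scaling $\sigma(0)=1$ to (3.1) therefore changes only $B$. ■

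We can now prove the main result.

**Theorem 4.2** *Let $f$ be real analytic near the compact set $S$. There is a constant $C$, depending only on $f$ and $S$, such that (1.4) holds for every search in $S$ and all $0<\mu<\eta<1$. If $\phi$ is convex, then*

$$N\le C\log\Big(2+\log\frac1{\eta-\mu}\Big). \tag{4.3}$$

**Proof.** Theorem 4.1 shows that (3.6) holds with a uniform constant. Under (3.1) we have $D/\epsilon=2\rho$, and hence

$$\frac{\Gamma(\epsilon)}{\Gamma(D)}\le\frac{\Gamma(D)+\log^+(2\rho)}{\Gamma(D)}\le1+\log^+(2\rho).$$

This proves (1.4). If $\phi$ is convex, then $\phi(0)-\phi(\alpha)\le\alpha_{max}|\phi'(0)|$. Thus $\rho\le1/(\eta-\mu)$, and (4.3) follows. ■

The bound (4.3) involves neither $x$ nor $p$. The point may be arbitrarily close to a degenerate minimizer, and the direction may be arbitrarily close to orthogonal to the gradient. The bound therefore applies to quasi-Newton and conjugate gradient methods on convex analytic functions whenever their directions are descent directions and their search segments stay in a compact set.

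## 5 The Cost of a Descent Method

In this section $f$ is real analytic on $\mathbb R^n$ and need not be convex. We assume that the level set $\mathcal L=\{x:f(x)\le\bar f\}$ is bounded, and we fix $\mu$, $\eta$, and a number $R>\operatorname{diam}\mathcal L$. Consider iterates

$$x_{i+1}=x_i+\alpha_ip_i,\qquad x_0\in\mathcal L,$$

where $p_i$ is a descent direction and $\alpha_i$ is computed by the search algorithm with $\alpha_{max}=R/\|p_i\|$. The step $\alpha_{max}$ leaves $\mathcal L$ and so violates (1.1). Every $\alpha_i$ therefore satisfies both (1.1) and (1.2).

Let $N_i$ be the cost of the search from $x_i$, and write

$$f_i=f(x_i),\qquad D_i=f_i-f_{i+1},\qquad \delta_i=-\nabla f(x_i)^Tp_i/\|p_i\|.$$

The *weak angle condition* requires that

$$\delta_i\ge\gamma\|\nabla f(x_i)\|^q \tag{5.1}$$

for fixed $\gamma>0$ and $q\ge1$. The usual angle condition is the case $q=1$. Condition (5.1) also holds if $p_i=-H_i\nabla f(x_i)$, where $H_i$ is symmetric positive definite with condition number $O(\|\nabla f(x_i)\|^{1-q})$.

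We use the inequality of Łojasiewicz [11], which Absil, Mahony, and Andrews [1] applied to the convergence of descent methods. It states that near any point $z$ we have $\|\nabla f(x)\|\ge c|f(x)-f(z)|^\theta$ for some $c>0$ and $\theta\in(0,1)$. A finite cover of $\mathcal L$ by small neighborhoods of this kind yields a finite set $V\subset\mathbb R$ and a constant $c>0$ such that

$$\|\nabla f(x)\|\ge c\operatorname{dist}(f(x),V),\qquad x\in\mathcal L. \tag{5.2}$$

**Theorem 5.1** *Under the assumptions of this section and (5.1), there is a constant $C$, depending only on $f,\mathcal L,R,\mu,\eta,\gamma,q$, with the following properties.*

*(a) In every infinite sequence of iterates, $N_i\le C$ for all but finitely many $i$.*

*(b) If $\|\nabla f(x_i)\|\ge\tau>0$ for $0\le i<k$, then*

$$\sum_{i<k}N_i\le C\big(k+\log\Gamma(\tau)\big).$$

**Proof.** Scale the search interval to $[0,1]$, and let $M=\max_{[0,1]}|\psi'|$. This is a continuous function of $(x,v)$ on the compact set where $x\in\mathcal L$ and $\|v\|=R$. If $M=0$, then $\phi'(0)=0$ and $\phi$ is constant, which is impossible because $x+v\notin\mathcal L$. Hence $M$ lies between two positive constants.

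Multiplying $t$ by a constant changes $\Gamma(t)$ by a bounded factor. Theorems 3.3 and 4.1, with $S$ the closed $R$-neighborhood of $\mathcal L$, therefore give

$$N_i\le C\log\Big(2+\frac{\Gamma(\delta_i)}{\Gamma(D_i)}\Big). \tag{5.3}$$

By (5.1), we also have $\Gamma(\delta_i)\le C\,\Gamma(\|\nabla f(x_i)\|)$.

For (a), let $f_\infty$ be the limit of the decreasing sequence $\{f_i\}$. If $f_\infty\in V$, then $D_i\le f_i-f_\infty=\operatorname{dist}(f_i,V)$ for large $i$. If $f_\infty\notin V$, then $D_i\le\operatorname{dist}(f_i,V)$ for large $i$ because $D_i\to0$. In either case (5.2) gives $\Gamma(\delta_i)\le C\,\Gamma(D_i)$ for large $i$, and (a) follows from (5.3).

For (b), define

$$h(s)=\log\Gamma\big(\tau+\operatorname{dist}(s,V)\big),\qquad s\in\mathbb R,$$

so that $0\le h\le\log\Gamma(\tau)$. The gradient norm at $x_i$ is at least a constant multiple of $\tau+\operatorname{dist}(f_i,V)$. Hence (5.3) gives

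$$N_i\le C(1+b_i),\qquad b_i=\max\{0,\ h(f_i)-\log\Gamma(D_i)\}.$$

The points of $V$ and the midpoints between consecutive points of $V$ cut the real line into $2|V|$ intervals. On each of them $\operatorname{dist}(\cdot,V)$ is affine with slope $\pm1$, and $h$ is monotone.

Since $\{f_i\}$ decreases, fewer than $2|V|$ of the intervals $(f_{i+1},f_i)$ contain a cut point. For these iterations we use $b_i\le\log\Gamma(\tau)$. In any other iteration,

$$D_i\le\max\{\operatorname{dist}(f_i,V),\ \operatorname{dist}(f_{i+1},V)\}.$$

Then $\log\Gamma(D_i)\ge\min\{h(f_i),h(f_{i+1})\}$, and so $b_i\le|h(f_i)-h(f_{i+1})|$. The sum of these terms is at most the total variation of $h$, which is at most $2|V|\log\Gamma(\tau)$. Thus $\sum_{i<k}b_i\le4|V|\log\Gamma(\tau)$, and (b) follows. ■

Part (b) is uniform in the starting point, so it covers iterates that pass arbitrarily close to degenerate saddle points. Under its assumptions, any iteration bound proved from the strong Wolfe conditions becomes an evaluation bound of the same order, up to an additive term $\log\log(1/\tau)$.

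Without an angle condition we can still control the average cost.

**Theorem 5.2** *Under the assumptions of this section, let the descent directions be arbitrary and let $\delta=\min_{i<k}\delta_i$. Then*

$$\frac1k\sum_{i<k}N_i\le C\log\Big(2+\frac{\Gamma(\delta)}{1+\log k}\Big),$$

*where $C$ depends only on $f,\mathcal L,R,\mu,\eta$.*

**Proof.** The proof of (5.3) did not use (5.1). If $D_i\le k^{-1/2}$, then $\Gamma(D_i)\ge\frac12(1+\log k)$, and (5.3) bounds $N_i$ as required. The sum of the $D_i$ is at most $\bar f-\min f$, so at most $C\sqrt k$ iterations have $D_i>k^{-1/2}$. For each of these, (5.3) exceeds the required bound by at most $C\log(1+\log k)$. The total excess is $O(k)$. ■

In particular, the average cost is bounded as long as the slopes $\delta_i$ stay above a fixed negative power of $k$.

## 6 Lower Bounds

We now show that the limitations of the preceding results cannot be removed by a better deterministic algorithm. Fix $0<\mu<\eta<1$. A *deterministic search* is any rule that selects each trial value in $(0,\alpha_{max}]$ from $x$, $p$, $\alpha_{max}$, and the values of $\phi$ and $\phi'$ at the earlier nodes. Its cost is the index of the first trial that satisfies (1.1) and (1.2). In the examples below $n=1$, $p=1$, and $\alpha_{max}=6$, which exceeds the diameter of the relevant level set.

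The first construction adapts the perturbation argument that Brent, Winograd, and Wolfe [3] used to bound the order of root-finding methods.

**Theorem 6.1** *For every deterministic search there are a real analytic function $f$ on $\mathbb R$ with bounded level sets, and points $x_r\in(-\frac12,\frac12)$ with $f'(x_r)<0$ and $f'(x_r)\to0$, such that the search from $x_r$ costs at least*

$$\tfrac13\log\log\big(1/|f'(x_r)|\big).$$

**Proof.** Let $F_0(x)=x^2/4+\cos x$. We consider functions $F=F_0+u$, where $u$ is real on $\mathbb R$, holomorphic on the strip $|\operatorname{Im}z|<\frac12$, and bounded there by $1/100$. Cauchy's estimates show that every such function satisfies

$$|F''|\le2\ \text{ on }\mathbb R,\qquad F''<0\ \text{ on }[-\tfrac12,\tfrac12],\qquad F'(-\tfrac12)\ge\tfrac15,\qquad F'(\tfrac12)\le-\tfrac15.$$

Its level set $\{F\le1.1\}$ contains $[-\frac12,\frac12]$ and lies in $(-3,3)$.

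Let $e_j=\exp(-4^ja)$, where $a$ is a large constant. Given points $z_1,z_2,\ldots$ one at a time, we construct functions $F_j$ of this form. Each $F_j$ agrees with $F_{j-1}$, in value and derivative, at $z_1,\ldots,z_{j-1}$, and satisfies

$$|F_j'(z_j)|\ge e_j\quad\text{if }z_j\ge\tfrac12. \tag{6.1}$$

If $F_{j-1}$ already satisfies (6.1), take $F_j=F_{j-1}$. Otherwise $z_j\ge\frac12$ and $|F_{j-1}'(z_j)|<e_j$. In this case $|z_j-z_i|\ge e_i/4$ for every $i<j$. To see this, use $|F_{j-1}''|\le2$ and compare the derivative at $z_j$ with the derivative at $\max\{z_i,\frac12\}$, which is at least $e_i$ in absolute value. Define

$$u_j(z)=\sin(z-z_j)\prod_{i<j}\frac{(z-z_i)^2}{1+(z-z_i)^2}.$$

This function is bounded by $3^j$ on the strip, it vanishes with its derivative at the earlier points, and

$$u_j'(z_j)\ge\prod_{i<j}\frac{e_i^2}{32}\ge32^{-j}e_j^{2/3}.$$

Set $F_j=F_{j-1}\pm e_ju_j/u_j'(z_j)$, with the sign that gives (6.1). The correction is bounded on the strip by $96^je_j^{1/3}$. For large $a$ these bounds sum to less than $1/100$. Hence all the $F_j$ have the required form, and so does their limit $f$. The limit agrees with $F_j$ in value and derivative at $z_j$.

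We choose the points in stages. Suppose that $z_1,\ldots,z_{k-1}$ are given, beginning with $k=1$. Let $z_k\in(-\frac12,\frac12)$ solve $F_{k-1}'(z_k)=-e_{2k}$. Run the search from $z_k$, let $z_{k+1},\ldots,z_{2k}$ be its first $k$ trial points, and answer the trial at $z_j$ with $F_j$. Then start the next stage.

All these answers are correct for $f$. A trial point below $\frac12$ has $|f'|>e_{2k}$ by concavity, and any other trial point has $|f'|\ge e_{2k}$ by (6.1). None of them satisfies (1.2). The cost from $z_k$ therefore exceeds

$$k=\frac{\log\log(1/|f'(z_k)|)-\log a}{\log16}.$$

Since $\log16<3$, the starting points of all sufficiently late stages have the required property. ■

In this example $\rho=O(1/|f'(x_r)|)$. Thus the order of growth in (1.4) is optimal, and the additive term in Theorem 5.1(b) is needed even for one iteration.

We next ask how much smoothness is required for bounded cost on convex functions. Let $1=A_0\le A_1\le\cdots$ be a logarithmically convex sequence. The *Denjoy–Carleman class* $\mathcal C\{A_j\}$ consists of the smooth functions whose partial derivatives of order $j$ are bounded on each compact set by $B^{j+1}A_j$, for some $B$ depending on the function and the set. The choice $A_j=j!$ gives the analytic functions.

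A class is *quasianalytic* if its only member on an interval that vanishes to infinite order at a point is zero. By the Denjoy–Carleman theorem [9, Theorem 1.3.8], this holds exactly when

$$\sum_{j\ge1}A_{j-1}/A_j=\infty. \tag{6.2}$$

If (6.2) fails, then for each $h>0$ there is a smooth, even probability density $u_h$, supported in $[-h/8,h/8]$, such that

$$|u_h^{(j)}|\le K(h)A_j,\qquad j\ge0. \tag{6.3}$$

Indeed, by [9, Theorem 1.3.5], the convolution of uniform densities with summable widths $b_0\ge b_1\ge\cdots$ is smooth, and its derivative of order $j$ is bounded by $2^j/(b_0\cdots b_j)$. It suffices to center these densities at zero and take $b_0=\theta$ and $b_j=\min\{\theta,2A_{j-1}/A_j\}$ with $\theta$ small.

**Theorem 6.2** *(a) Assume (6.2). Let $f\in\mathcal C\{A_j\}$ be convex on $\mathbb R^n$ with a bounded level set $\mathcal L$, and let $R>\operatorname{diam}\mathcal L$. Then the search algorithm of Section 2, with $\alpha_{max}=R/\|p\|$, has bounded cost over all $x\in\mathcal L$ and all descent directions $p$.*

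*(b) Assume that (6.2) fails. For every deterministic search there is a convex $f\in\mathcal C\{A_j\}$ on $\mathbb R$, with level set $\{f\le1\}=[-1,1]$, such that the cost is unbounded over the starting points in this level set.*

**Proof.** For (a), scale the search interval to $[0,1]$. As in the proof of Theorem 5.1, $\psi$ is not constant for any $x\in\mathcal L$ and $\|v\|=R$, and $\max|\psi'|$ lies between positive constants. By quasianalyticity, at each point some derivative of $\psi$ of positive order is nonzero. Compactness gives (4.2), as well as a uniform bound for the derivatives of each fixed order. The argument that follows (4.2) then gives (F), so Theorem 3.1 applies after the normalization (3.1).

By convexity, the number $d$ in that theorem is at most $|\phi'(0)|=2\epsilon/(\eta-\mu)$. Hence $\lambda/\Gamma(d)$ is bounded. There is therefore a fixed $J$ such that any search that completes cycle $J$ has $\ell_J\le\epsilon^\theta$, where $\theta=2^{-J-2}$.

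Let $k=J+\lceil3/\theta\rceil$. If the search reaches $y_k$, then at least $3/\theta$ nodes lie within $\epsilon^\theta$ of $y_k$, and so $\pi_k\le\epsilon^3$. The Hermite remainder in this cycle involves only derivatives of order at most $6k+3$. Thus (3.3) holds with $E_k\le C\epsilon^3$. The acceptance criterion (3.4) uses only a bound on $\psi''$, so $y_k$ is accepted whenever $\epsilon$ is below a fixed threshold. For larger $\epsilon$, Theorem 2.1 bounds the cost.

For (b), we construct masses $1=w_0>w_1>\cdots\to0$, nested intervals $J_i=[c_i-h_i,c_i+h_i]$ with $J_0=[-1,1]$, and convex functions

$$F_i(x)=\int|x-y|\,g_i(y)\,dy+w_i|x-c_i|.$$

Here $g_0=0$, and each $g_i$ is a nonnegative smooth function, supported outside $J_i$, with equal mass on the two sides of $J_i$. Thus $F_i'=-w_i$ at the left endpoint of $J_i$, and $|F_i'|\ge w_i$ outside $J_i$.

Step $i$ excludes a prescribed point $z$ from the next interval. Put $a_i=w_i-w_{i+1}$ and $\theta_i=a_i/(8w_i)$. Choose $s=\pm1$ with $s(z-c_i)\le0$, and let

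$$c_{i+1}=c_i+s\theta_ih_i,\qquad 0<h_{i+1}\le\tfrac12\theta_ih_i.$$

Then $z\notin J_{i+1}$. Obtain $g_{i+1}$ from $g_i$ by adding two translates of $\frac12a_iu_{h_i}$, centered at

$$c_i-\frac{s\,h_iw_{i+1}}{8w_i}\pm\frac{h_i}2.$$

Their supports are at distance between $h_i/4$ and $3h_i/4$ from $c_i$, while $J_{i+1}$ lies within $3h_i/16$ of $c_i$. Hence they lie inside $J_i$, on opposite sides of $J_{i+1}$.

The two new densities and the mass $w_{i+1}$ at $c_{i+1}$ have total mass $w_i$ and center of mass $c_i$. It follows that $F_{i+1}$, and every later function, agrees with $F_i$ outside $J_i$ and near its endpoints.

We group the steps in stages. Stage $r$ begins with one step in which $w_{i+1}\le w_i/2$ and $h_{i+1}=h_i/32$. It continues with $r$ steps in which $w_{i+1}=\eta^{1/(r+1)}w_i$ and $h_{i+1}=\theta_ih_i/2$. The widths $h_i$ do not depend on the size of the first reduction in each stage. We can therefore make those reductions so large that

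$$a_iK(h_i)\le2^{-i},\qquad i\ge1.$$

By (6.3), the functions $g_i$ converge to a smooth function $g$ with $|g^{(j)}|\le CA_j$. The functions $F_i$ converge to a convex function $f$ with $f''=2g$ and $f(x)=|x|$ for $|x|\ge1$. Thus $f$ belongs to the class and has the stated level set.

It remains to prescribe the excluded points. In the first step of stage $r$, exclude any point, and let $J_i$ be the resulting interval. Start the search at the left endpoint of $J_i$, where $f'=-w_i$. In each of the next $r$ steps, exclude the next trial point and answer with the updated function. These answers are correct for $f$, and each of them has

$$|f'|\ge w_{i+r}>\eta w_i.$$

None of the first $r$ trials satisfies (1.2). Since $r$ is arbitrary, the cost is unbounded. ■

Part (b) applies to every Gevrey class $A_j=(j!)^s$ with $s>1$. Convexity and infinite differentiability are therefore not enough for a deterministic line search to have bounded cost.
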